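# Sharp Bounds on the Errors of Active Followers in BP-MSR Leader-Follower Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BP-MSR algorithm of Lee and Panagou lets a follower transmit and update only when a bootstrap percolation test declares it active. The test examines connectivity and not accuracy, so we ask how often an active follower can be wrong. Suppose that the algorithm runs with parameter $F$ and weights at least $\alpha$, and that each normal agent has at most $a\le F$ adversarial in-neighbors. For a constant reference, bounded initial errors, and at most $g$ of the $p>g$ normal followers inactive at a time, we prove that the worst-case number of steps at which some active follower has error above $\varepsilon$ is $\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$, where $d=1+\lfloor g/(F-a+1)\rfloor$. For $a=F$ and unrestricted graph sequences, we determine three quantities exactly: the leading constant of this count; the worst-case cumulative concave loss from any initial state strictly on one side of a constant reference; and the gain $\alpha^{-1}+\dots+\alpha^{-p}$ from the variation of a moving reference to the cumulative error.

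## I. Introduction

Resilient consensus protocols allow a network to agree even though some of its agents lie. A standard tool is the Weighted Mean Subsequence Reduced (W-MSR) rule, in which each agent trims extreme values before averaging [1].

In the leader-follower version of the problem, the normal followers must recover a reference held by the leaders. Usevitch and Panagou [2] proved exponential convergence to a constant reference when the whole network is robust over windows of bounded length. Yuan and Ishii [3] gave tight graph conditions with multi-hop relays. Moving references are treated in [4], [5], again under conditions on the whole network.

Lee and Panagou [6] removed such conditions with the *Bootstrap Percolation and MSR* (BP-MSR) algorithm. At each step, a percolation process marks the well-connected followers as active, and only these followers communicate their states. The main theorem of [6] states that a follower that is active infinitely often converges to an eventually constant reference.

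An active follower need not be accurate, however. It may have just returned from a long absence, and its outdated state can then displace followers that had already settled. This raises a question that, to our knowledge, has not been studied: **how often, and by how much in total, can the followers that pass the test be wrong?**

The closest quantitative work concerns the $s$-energy of fault-free averaging [7]–[9]. For $n$ agents on undirected or cut-balanced graphs with weights at least $\alpha$, Chazelle [8] bounded the $s$-energy by $(3/\alpha s)^{n-1}$. He deduced that, for small $\varepsilon$, at most $O(\frac1{\alpha n}\log\frac1\varepsilon)^{n-1}$ steps have an edge between states $\varepsilon$ apart. For small $s$ and $\varepsilon$, these bounds are tight up to factors exponential in $n$. Chazelle and Karntikoon [9] lowered the exponent of the logarithm to the number of connected components. Qualitative convergence results for one-sided averaging inequalities appear in [10].

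The bounds of [7]–[9] do not cover BP-MSR, because leaders do not listen and trimming makes influence one-way. Without reciprocity, unbounded gaps in communication can prevent convergence altogether [11]. We nevertheless borrow three ideas from [7]–[9]: comparing sorted states, weighting them geometrically by rank, and nesting schedules to obtain lower bounds. The new ingredients are a potential that is exact for concave losses and an analysis of how spare trimming capacity absorbs outdated followers.

*Contributions:* Consider BP-MSR with parameter $F$, weights at least $\alpha$, $p$ normal followers, and at most $a\le F$ adversarial in-neighbors per normal agent.

- We bound the cumulative error of the active followers in arbitrary graph sequences, with a moving reference (Theorem 1). For $a=F$ the bound is exact, in the sense of Theorem 2. It also repairs a gap in the convergence proof of [6] and extends that result to references of finite variation.
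- For a constant reference, bounded initial errors, and at most $g<p$ followers inactive at a time, we show that the worst-case number of steps with an active error above $\varepsilon$ has order $\log^d(1/\varepsilon)$, where $d=1+\lfloor g/(F-a+1)\rfloor$ (Theorem 3).
- In the same setting with $a=F$ and no restriction on the graphs, we find the leading constant of this count (Theorem 4).

## II. Preliminaries

Agents communicate over simple digraphs $\mathcal G[t]=(\mathcal V,\mathcal E[t])$, $t\in\mathbb Z_{\ge0}$. The set $\mathcal V$ is divided into leaders $\mathcal L$ and followers $\mathcal F$. Agents of either kind may belong to the adversary set $\mathcal A$, and the others are *normal*. All normal leaders hold the same state $c[t]\in\mathbb R$, called the *reference*. There are $p\ge1$ normal followers, with states $x_i[t]\in\mathbb R$. From now on, "follower" means "normal follower." We write $w_{(1)}\le w_{(2)}\le\cdots$ for the sorted entries of a vector $w$.

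### A. Bootstrap Percolation

At each time $t$, every normal leader starts with the bit $1$ and every follower with the bit $0$. In each of $|\mathcal F|$ iterations, the agents send their bits to their out-neighbors. A follower that receives at least $2F+1$ ones in an iteration sets its bit to $1$ for the remaining iterations. It is *active at time $t$* if its final bit is $1$.

### B. The BP-MSR Algorithm

After the percolation, the normal leaders and the active followers transmit their states [6]. An inactive follower stays silent and keeps its state.

An active follower $i$ discards the $F$ largest received values that are strictly above $x_i[t]$, or all of them if there are fewer than $F$. It does the same with the $F$ smallest values strictly below $x_i[t]$. The remaining values, including $x_i[t]$, are *retained*. The state $x_i[t+1]$ is a convex combination of the retained values in which each weight is at least $\alpha>0$. We call such weights *admissible*.

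**Assumption 1.** Adversaries send arbitrary bits and real values, possibly different ones to different agents. At each time, every normal agent has at most $a$ adversarial in-neighbors, where $0\le a\le F$.

The model of [6] is the case $a=F$. We keep the two parameters separate because $F$ is chosen by the designer, while $a$ describes the attack. Assumption 1 holds throughout, and we put
$$\kappa=F-a+1,\qquad \beta=1-\alpha .$$

An active follower has at least $2F+1-a=F+\kappa$ normal in-neighbors whose bits became $1$ strictly before its own. In particular, a follower that is activated first hears $F+\kappa$ normal leaders, and it retains at least $\kappa$ of their values as well as its own. Admissible weights then exist only if $\alpha\le1/(\kappa+1)$. We therefore assume this inequality without loss of generality.

## III. Problem Statement

An *execution* is a run of BP-MSR, specified by the initial states, the reference, the graphs, the adversaries' messages, and the weights. Define
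$$e_i[t]=|x_i[t]-c[t]|,\qquad E[t]=\max_{i\text{ active at }t}e_i[t],\qquad \delta[t]=|c[t+1]-c[t]|,$$
with $E[t]=0$ if no follower is active.

**Definition 1.** For $0<\varepsilon<1$, a step $t$ is **bad** if $E[t]>\varepsilon$. The number of bad steps in an execution is denoted by $N(\varepsilon)$.

The time of the last bad step cannot be bounded, since a follower may be absent for arbitrarily long. We therefore study the number of bad steps and the accumulated error.

**Problem 1.** Given $p,F,a,\alpha$, determine the worst-case values of $N(\varepsilon)$ and of $\sum_t\varphi(E[t])$, for concave $\varphi$, over all executions.

The numbers of leaders and adversaries are unrestricted in this worst case. Asymptotic notation refers to $\varepsilon\to0$ with all other parameters fixed.

## IV. Errors of the Active Followers

We first construct a potential that pays for the error at every step. We then build executions that spend all of it. Finally, we apply the potential to subsets of the followers to count bad steps.

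### A. Analysis of the Cumulative Error

In the next two lemmas we fix a time $t$ and write $e_i=e_i[t]$ and $e_i^+=|x_i[t+1]-c[t]|$. Let $y_1\le\dots\le y_m$ be the errors of the active followers. Set $y_j=0$ for $j\le0$, and let $z=y_{m-\kappa+1}$. Neither proof depends on the number of percolation iterations.

**Lemma 1.** *There are numbers $u_i\in[0,e_i]$, one for each active follower, such that*
$$e_i^+\le\alpha u_i+\beta\max\{e_i,z\}\qquad\text{and}\qquad u_{(j)}\le y_{j-\kappa}\quad(1\le j\le m).\tag{1}$$

*Proof.* Translate the states so that $c[t]=0$. Let $u_i$ be the smallest absolute value retained by $i$. Since $i$ retains its own state, $u_i\le e_i$.

Suppose that $i$ retains a value above $\max\{e_i,z\}$. It has then discarded $F$ values that are at least as large, so it received $F+1$ values above $z\ge0$. At least $F+1-a=\kappa$ of these came from active followers. This is impossible, because at most $\kappa-1$ active followers have errors above $z$. By symmetry, every retained value has absolute value at most $\max\{e_i,z\}$. The value defining $u_i$ has weight at least $\alpha$, which proves the first inequality.

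For the second, let $\theta=y_{j-\kappa}$, and let $S$ consist of $\max\{j-\kappa,0\}$ active followers with the smallest errors. Then $u_i\le\theta$ on $S$. Order the other active followers by their activation iterations, breaking ties arbitrarily, and let $i$ be one of the first $j-|S|\le\kappa$.

Follower $i$ has $F+\kappa$ normal in-neighbors activated before it, and at most $\kappa-1$ of them are followers outside $S$. It therefore receives $F+1$ values in $[-\theta,\theta]$. If its own state lies in this interval, then $u_i\le\theta$. Otherwise these $F+1$ values lie on the same side of its state, so one is retained, and again $u_i\le\theta$. Thus at least $j$ active followers have $u_i\le\theta$. ∎

For $\kappa=1$, Lemma 1 is a one-sided counterpart of the twist inequality of [8]. For every $\kappa$, it shows that the largest error never increases while the reference is constant.

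**Definition 2.** A **loss** is a concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ for which all the sums
$$\varphi_h(v)=\sum_{k\ge0}\binom{k+h-1}{h-1}\varphi(\beta^kv),\qquad h\ge1,$$
are finite. We set $\varphi_0=\varphi$. The **potential** of $w\in[0,\infty)^p$ is
$$\Phi(w)=\sum_{j=1}^p\varphi_{\lceil j/\kappa\rceil}(w_{(j)}).$$

For example, $\varphi(v)=v^s$ with $0<s\le1$ is a loss, with $\varphi_h(v)=(1-\beta^s)^{-h}v^s$.

Each $\varphi_h$ is concave and nondecreasing and vanishes at $0$. Pascal's rule gives
$$\varphi_h(v)-\varphi_{h-1}(v)=\varphi_h(\beta v).\tag{2}$$
Hence $\varphi_{h'}-\varphi_h$ is nondecreasing whenever $h'\ge h$. For $0\le u\le v$, concavity and (2) give
$$\varphi_h(\alpha u+\beta v)-\varphi_h(\beta v)\le\varphi_h(u)-\varphi_h(\beta u)=\varphi_{h-1}(u).\tag{3}$$

We also use the following rearrangement inequality, which follows by exchanging adjacent inversions. If every difference $\psi_{j+1}-\psi_j$ is nondecreasing, then $\sum_j\psi_j(w_j)\le\sum_j\psi_j(w_{(j)})$.

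**Lemma 2.** *For every loss, $\Phi(e^+)+\varphi(E[t])\le\Phi(e)$.*

*Proof.* We may assume $m\ge1$. Give the follower with the $j$-th smallest entry of $e^+$ the *level* $\lceil j/\kappa\rceil$. Let $h_1\le\dots\le h_m$ be the levels of the active followers, and set $h_j=0$ for $j\le0$. Each level is used at most $\kappa$ times, so $h_{j-\kappa}\le h_j-1$ for $1\le j\le m$.

By (1) and (3), an active follower $i$ of level $h$ contributes at most $\varphi_{h-1}(u_i)+\varphi_h(\beta\max\{e_i,z\})$ to $\Phi(e^+)$. Sum over the active followers and apply the rearrangement inequality to each of the two sums. Their total contribution is at most $\sum_{j=1}^m A_j$, where
$$A_j=\varphi_{h_j-1}(y_{j-\kappa})+\varphi_{h_j}(\beta\max\{y_j,z\}).$$

Split $\{1,\dots,m\}$ into residue classes modulo $\kappa$. Let $J$ be a nonempty class, let $j^*$ be its largest element, and put $v=y_{j^*}$. Since $j^*\ge m-\kappa+1$, we have $\max\{y_j,z\}\le v$ for all $j\in J$. Using (2), and then the monotonicity of $\varphi_{h_j-1}-\varphi_{h_{j-\kappa}}$, we obtain
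$$
\begin{aligned}
A_j&\le\varphi_{h_j}(v)-\big[\varphi_{h_j-1}(v)-\varphi_{h_j-1}(y_{j-\kappa})\big]\\
&\le\varphi_{h_j}(v)-\varphi_{h_{j-\kappa}}(v)+\varphi_{h_{j-\kappa}}(y_{j-\kappa}).
\end{aligned}
$$
The terms evaluated at $v$ telescope along $J$, so
$$\sum_{j\in J}A_j\le\sum_{j\in J}\varphi_{h_j}(y_j)-\varphi(y_{j^*}).$$
One class has $j^*=m$, and $y_m=E[t]$. Therefore
$$\sum_{j=1}^m A_j+\varphi(E[t])\le\sum_{j=1}^m\varphi_{h_j}(y_j).$$
Add to both sides the contributions of the inactive followers, for which $e_i^+=e_i$. The right side now pairs the $p$ levels with the entries of $e$ in some order. By rearrangement, it is at most $\Phi(e)$. ∎

**Theorem 1.** *For every execution, every loss $\varphi$, and every $T\ge0$,*
$$\sum_{t<T}\varphi(E[t])+\Phi(e[T])\le\Phi(e[0])+\sum_{t<T}\Phi(\delta[t]\mathbf 1).\tag{4}$$

*Proof.* We have $e[t+1]\le e^++\delta[t]\mathbf 1$ entrywise. Each $\varphi_h$ is nondecreasing and subadditive, so $\Phi(e[t+1])\le\Phi(e^+)+\Phi(\delta[t]\mathbf 1)$. Apply Lemma 2 and sum over $t$. ∎

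**Corollary 1.** *Let $\Gamma_\kappa=\sum_{j=1}^p\alpha^{-\lceil j/\kappa\rceil}$. In every execution,*
$$\sum_{t<T}E[t]\le\sum_{j=1}^p\alpha^{-\lceil j/\kappa\rceil}e_{(j)}[0]+\Gamma_\kappa\sum_{t<T}\delta[t].\tag{5}$$
*If $\sum_t\delta[t]<\infty$, then $e_i[t]\to0$ for every follower $i$ that is active infinitely often.*

*Proof.* Taking $\varphi(v)=v$ in (4) gives (5). If $\sum_t\delta[t]<\infty$, then $E[t]\to0$. Let $\tau\ge t$ be the next time at which $i$ is active. Since $x_i[\tau]=x_i[t]$, we have $e_i[t]\le E[\tau]+\sum_{t'\ge t}\delta[t']$, which tends to $0$. ∎

### B. Extremal Executions

Our lower bounds use $F+\kappa$ normal leaders and exactly $a$ adversaries, all of them leaders. The adversaries always send the bit $1$ and a value above every normal state. Unless stated otherwise, the reference is $0$. The followers start with positive states, and their states stay positive because each follower retains its own value.

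Let $P\ne\emptyset$ and $Q$ be disjoint sets of followers, with $|P|=\kappa$ if $Q\neq\emptyset$. We use two kinds of step, each with an associated constant $\gamma$.

- **Directed step** ($\gamma=1-\kappa\alpha$). Members of $P$ hear all $2F+1$ leaders. Members of $Q$ hear $F$ normal leaders, the adversaries, and $P$. There are no other edges. Every retained value gets weight $\alpha$, except one largest value, which gets the remainder.
- **Clique step** ($\gamma=\alpha$). The graph is an undirected clique on $\mathcal L\cup P\cup Q$, and the other followers are isolated. The weights are arbitrary admissible weights. Here we assume $\alpha\le1/(p+2F+1)$, so that such weights exist.

**Lemma 3.** *The weights of the directed step are admissible. In either kind of step, the active followers are exactly those in $P\cup Q$. If all states in $P$ are at least $v>0$ before the step, then all states in $P\cup Q$ are at least $\gamma v$ after it.*

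*Proof.* Since $F+a+\kappa=2F+1$, the set $P$ is activated in the first iteration and $Q$ by the second. The other followers have no in-neighbors.

Every $i\in P\cup Q$ retains a value that is at least $v$. If $x_i\ge v$, its own state is such a value. Otherwise $i\in Q$ receives $a+\kappa=F+1$ such values from $\mathcal A\cup P$ and discards at most $F$ of them. All values are nonnegative, so the claim follows for a clique step.

In a directed step, $i$ receives $2F+1$ values. It discards $F$ zeros and all $a$ adversarial values, so it retains at most $\kappa+1$ values, including its own. The largest therefore gets weight at least $1-\kappa\alpha\ge\alpha$. ∎

Now fix one kind of step and disjoint nonempty groups of followers $P_1,\dots,P_d$, with $|P_h|=\kappa$ for $h\ge2$. *Move $h$* is the step with $P=P_h$ and $Q=P_1\cup\dots\cup P_{h-1}$. Note that $P_1$ is active in every move.

**Lemma 4.** *The following schedules exist.*

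1. *Suppose that all states in $P_d$ are at least $v>0$, and let $K\ge1$. There is a finite sequence of moves, each labeled by some $k\in\{0,\dots,K-1\}$, such that $\binom{k+d-1}{d-1}$ moves have label $k$ and $E[t]\ge\gamma^kv$ at each of them.*
2. *Suppose that all states in the groups start at $1$. There is one infinite sequence of moves, independent of the weights and using move $d$ infinitely often, with the following property. As $K\to\infty$, there are at least $(1-o(1))K^d/d!$ times at which all states in the groups are at least $\gamma^{K-1}$.*

*Proof.* We keep a counter of integers $k_1\ge\dots\ge k_d\ge0$ such that all states in $P_h$ are at least $\gamma^{k_h}v$. By Lemma 3, this property survives move $h$ if we replace each of $k_1,\dots,k_h$ by $k_h+1$. At that move, $E[t]\ge\gamma^{k_h}v$.

A *sweep with cap $K$* repeatedly makes move $h$ for the smallest $h$ with $k_h<K$. Order the nonincreasing tuples with entries at most $K$ lexicographically, comparing the last entry first. Each move of the sweep takes the counter to its immediate successor. The sweep therefore visits every later tuple exactly once.

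**First Claim:** Begin with move $d$, at which $E[t]\ge v$. Afterwards the counter $(1,\dots,1)$ is valid. Continue with a sweep with cap $K$. The moves, including the first, lead to each nonincreasing tuple in $\{1,\dots,K\}^d$ exactly once. Give a move the label $k$ if it leads to a tuple with first entry $k+1$. There are $\binom{k+d-1}{d-1}$ such tuples, and $E[t]\ge\gamma^kv$ at each such move.

**Second Claim:** Take $v=1$ and start from the zero counter. Always make move $h$ for the smallest $h$ with $k_h<2^{k_d}$. While $k_d=b$, the first $d-1$ entries perform a sweep from $(b,\dots,b)$ with cap $2^b$. Move $d$ then sets all entries to $b+1$. Hence every nonincreasing tuple with $k_1\le2^{k_d}$ is visited. This includes all tuples with entries between $\lceil\log_2K\rceil$ and $K-1$, whose number is
$$\binom{K-\lceil\log_2K\rceil+d-1}{d}=(1-o(1))\frac{K^d}{d!}.$$
At each of them, all states in the groups are at least $\gamma^{K-1}$. ∎

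We can now show that Theorem 1 is exact in the model of [6].

**Theorem 2.** *Let $a=F$, and fix any initial states with $x_i[0]>c[0]$ for all followers $i$.*

1. *If the reference is constant, then for every loss $\varphi$,*
$$\sup_{\text{executions}}\ \sum_{t\ge0}\varphi(E[t])=\sum_{j=1}^p\sum_{k\ge0}\binom{k+j-1}{j-1}\varphi\big(\beta^ke_{(j)}[0]\big).\tag{6}$$
2. *For every nonincreasing reference, there is an execution in which all followers are always active and (4) is an equality for $\varphi(v)=v$ and every $T$. If the reference falls by $\delta>0$ at each step, then $\frac1T\sum_{t<T}E[t]\to\Gamma_1\delta$ in this execution. Hence the gain $\Gamma_1$ in (5) cannot be lowered.*

*By reflection, the same holds for initial states strictly below $c[0]$ and nondecreasing references.*

*Proof.* Here $\kappa=1$. We use directed steps, so $\gamma=\beta$.

**First Claim:** The right side of (6) is $\Phi(e[0])$, so Theorem 1 gives the upper bound. For the lower bound, number the followers by increasing initial error and fix $K$. For $j=1,\dots,p$ in turn, run the schedule of Lemma 4(1) with groups $\{1\},\dots,\{j\}$. Follower $j$ is inactive in all earlier stages, so we may take $v=e_{(j)}[0]$. Use edgeless graphs afterwards. The total loss is at least the sum in (6) restricted to $k<K$. Let $K\to\infty$.

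**Second Claim:** At each time, let $P$ consist of one follower with the largest error, and let $Q$ contain all the others. Each follower uses its discards on $F$ normal leaders and the $F$ adversaries. Besides their own states, the member of $P$ retains $c[t]$, and the members of $Q$ retain the state of the member of $P$. In the notation of Lemma 1, it follows that
$$e^+_{(j)}=\alpha y_{j-1}+\beta y_p,\qquad 1\le j\le p .$$
Since $\beta\Gamma_1=\alpha^{-p}-1$, this gives $\Phi(e^+)=\Phi(e)-y_p$. The fall of the reference keeps all followers above it and adds $\delta[t]$ to every error. Thus
$$\Phi(e[t+1])=\Phi(e[t])-E[t]+\Gamma_1\delta[t],\tag{7}$$
which sums to equality in (4).

All followers are active, so $E[t]\ge\Phi(e[t])/\Gamma_1$. When $\delta[t]=\delta$, (7) therefore shows that $\Phi(e[t])$ is bounded. Dividing (4) by $T$ gives the limit. ∎

**Remark 1.** For $0<s\le1$, formula (6) reads
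$$\sup\sum_tE[t]^s=\sum_{j=1}^p\frac{e_{(j)}[0]^s}{\big(1-(1-\alpha)^s\big)^{j}} .$$
This is an exact counterpart, for BP-MSR, of the $s$-energy bounds in [8]. For $s=1$, (7) shows that the supremum is attained with every follower always active. Thus, when $a=F$, partial participation does not increase the worst-case total error.

### C. Analysis of the Bad Steps

Partial participation does increase the number of bad steps. In this subsection the reference is constant. Steps with no active follower then change nothing and are not bad, so we delete them.

At each time, rank all followers by increasing error, breaking ties arbitrarily. Let $r[t]$ be the highest rank of an active follower, so that $E[t]=e_{(r[t])}[t]$. For $1\le m\le p$, define
$$V_m[t]=\sum_{j=1}^m\alpha^{-j}e_{(j)}[t].$$
The next lemma shows that the $m$ most accurate followers are protected against up to $\kappa-1$ less accurate ones.

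**Lemma 5.** *If $r[t]\le m+\kappa-1$, then $e_{(m)}[t+1]\le e_{(m)}[t]$ and $V_m[t+1]\le V_m[t]$. If $r[t]=m$, then $V_m[t+1]\le(1-1/\Gamma_1)V_m[t]$.*

*Proof.* Let $S$ be the set of followers of rank at most $m$ at time $t$. For this step only, regard the active followers outside $S$ as adversaries. There are at most $\kappa-1$ of them. Delete the inactive followers outside $S$, which send only zero bits. The result is a BP-MSR step with follower set $S$ and at most $a+\kappa-1=F$ adversarial in-neighbors per normal agent.

Apply Lemmas 1 and 2 to this step, with $1$ in place of $\kappa$ and with $\varphi(v)=v$. The largest error in $S$ does not increase. The potential of $S$ starts at $V_m[t]$ and does not increase either. If $r[t]=m$, it falls by at least $e_{(m)}[t]\ge V_m[t]/\Gamma_1$. Finally, for $j\le m$, the number $e_{(j)}[t+1]$ is at most the $j$-th smallest new error in $S$. ∎

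**Theorem 3.** *Let $0\le g\le p-1$ and*
$$d=1+\Big\lfloor\frac{g}{F-a+1}\Big\rfloor .$$
*Consider executions with a constant reference, initial errors at most $1$, and at most $g$ inactive followers at every step at which some follower is active.*

1. *Every such execution satisfies*
$$N(\varepsilon)\le\big(1+\kappa+\kappa\Gamma_1\ln(\Gamma_1/\varepsilon)\big)^d .$$
2. *There is one such execution, independent of $\varepsilon$, in which every follower is active infinitely often, and some follower that is always active has error above $\varepsilon$ at no fewer than*
$$\frac{1-o(1)}{d!}\left(\frac{\ln(1/\varepsilon)}{\ln(1/\gamma)}\right)^d\tag{8}$$
*steps, where $\gamma=1-\kappa\alpha$. If $\alpha\le1/(p+2F+1)$, then the same holds with $\gamma=\alpha$ for one fixed sequence of undirected graphs, one fixed attack, and every admissible choice of weights.*

*Proof.* **First Claim:** All errors stay at most $1$, and $r[t]\ge p-g$ at every step. For an integer $M\le p$, let $B(M)$ be the supremum of the number of bad steps over all finite time intervals on which $r[t]\le M$. Then $N(\varepsilon)=B(p)$, and $B(M)=0$ for $M<p-g$.

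Fix such an interval. Call a step *high* if $r[t]>M-\kappa$, and *low* otherwise. For each rank $m$ with $M-\kappa<m\le M$, Lemma 5 shows that $V_m$ and $e_{(m)}$ are nonincreasing throughout the interval.

We first count the bad high steps. Initially $V_m\le\Gamma_1$, and every step with $r[t]=m$ multiplies $V_m$ by at most $1-1/\Gamma_1$. If that step is bad, then $V_m[t]\ge e_{(m)}[t]>\varepsilon$. Hence at most $1+\Gamma_1\ln(\Gamma_1/\varepsilon)$ bad steps have $r[t]=m$. The number of bad high steps is therefore at most
$$H=\kappa\big(1+\Gamma_1\ln(\Gamma_1/\varepsilon)\big).$$

Next, suppose that a high step with $r[t]=m$ is not bad. Then $e_{(m)}\le\varepsilon$ for the rest of the interval. Every later low step $t'$ has $r[t']<m$, so it is not bad. All bad low steps thus precede the first high step that is not bad, if there is one. They lie in at most $H+1$ runs of consecutive low steps, and each run contains at most $B(M-\kappa)$ of them. Consequently,
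$$1+B(M)\le(1+H)\big(1+B(M-\kappa)\big).$$
Since $p-d\kappa<p-g$, applying this inequality $d$ times gives $B(p)\le(1+H)^d$.

**Second Claim:** Choose groups $P_2,\dots,P_d$ of size $\kappa$, and put the remaining followers in $P_1$. Since $\kappa(d-1)\le g<p$, the group $P_1$ is nonempty and each move leaves at most $g$ followers inactive. Start all followers at $1$, let the adversaries send the value $2$, and run the schedule of Lemma 4(2).

For $K=\lceil\ln(1/\varepsilon)/\ln(1/\gamma)\rceil$ we have $\gamma^{K-1}>\varepsilon$. Thus (8) holds for every follower in $P_1$. Directed steps give the first version of the claim, and clique steps give the second. ∎

Taking $g=p-1$ covers arbitrary graph sequences, for which the exponent is $\lceil p/(F-a+1)\rceil$. When $a=F$, the exponent is $g+1$. This agrees with the exponent in the fault-free bound of [9] if each inactive follower is counted as a component. When $a<F$, it takes $F-a+1$ absent followers to raise the exponent by one. In particular, $N(\varepsilon)=O(\log(1/\varepsilon))$ is guaranteed exactly when $g+a\le F$.

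**Remark 2.** The proof of [6, Theorem 1] finds a period $\overline T$ over which the error contracts, and then reuses that period to obtain geometric decay. With unbounded gaps between activations, no common period need exist. Geometric decay would give $N(\varepsilon)=O(\log(1/\varepsilon))$, which Theorem 3(2) rules out when $d\ge2$, even for a follower that is never inactive. The convergence statement of [6] is nevertheless correct, by Corollary 1.

**Theorem 4.** *Let $a=F$ and $K=\lceil\ln(1/\varepsilon)/\ln(1/\beta)\rceil$. Over all executions with a constant reference and initial errors at most $1$,*
$$\max N(\varepsilon)=\frac{K^p}{p!}+O(K^{p-1}).$$
*Moreover, a single execution has $N(\varepsilon)=(1+o(1))K^p/p!$.*

*Proof.* Start all followers at $1$ and apply Lemma 4(1) with directed steps and $p$ singleton groups. Since $\beta^{K-1}>\varepsilon$, this gives
$$\sum_{k<K}\binom{k+p-1}{p-1}=\binom{K+p-1}{p}\ge\frac{K^p}{p!}$$
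bad steps.

For the upper bound, apply Theorem 1 to the loss $\varphi(v)=\min\{v/\varepsilon,1\}$. Each bad step costs $1$, so $N(\varepsilon)\le\sum_{j=1}^p\varphi_j(1)$. Since $\beta^K\le\varepsilon$,
$$\varphi_j(1)\le\binom{K+j-1}{j}+\sum_{i\ge0}\binom{K+i+j-1}{j-1}\beta^i .$$
The binomial coefficient in the last sum is at most $(K+1)^{j-1}(i+1)^{j-1}$. Hence $\varphi_j(1)\le K^j/j!+O(K^{j-1})$, and summing over $j$ proves the upper bound. The final statement now follows from Theorem 3(2) with $g=p-1$. ∎

**Remark 3.** Our lower bounds concern BP-MSR. They do not apply to protocols such as [12], in which a follower adopts a value after receiving enough identical copies of it.

## V. Examples

The following values are computed directly from the formulas above.

*1) Cumulative error:* Let $F=a=1$, $p=2$, and $\alpha=1/2$. The directed step then gives equal weights to the two retained values, and the potential for $\varphi(v)=v$ is $\Phi=2e_{(1)}+4e_{(2)}$. With a constant reference, the execution of Theorem 2(2) begins as follows.

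| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $e_{(1)}[t]$ | 1 | 1/2 | 1/2 | 3/8 | 5/16 |
| $E[t]=e_{(2)}[t]$ | 1 | 1 | 3/4 | 5/8 | 1/2 |
| $\Phi(e[t])$ | 6 | 5 | 4 | 13/4 | 21/8 |

The potential falls by exactly $E[t]$ at each step, and the total error is $6$. With $p$ followers and unit initial errors, the total is $2^{p+1}-2$.

*2) Bad steps:* Keep $p=2$ and take $\varepsilon=2^{-20}$. If both followers are always active, Lemma 5 gives $E[t]\le\frac32(5/6)^t$, so there are at most $79$ bad steps. If one follower may be absent, Lemma 4(1) produces at least $\binom{21}{2}=210$.

*3) Spare trimming:* For $p=6$, $a=1$, and arbitrary graphs, the parameters $F=1,2,3$ give the exponents $d=6,3,2$. The cost of a larger $F$ is the higher activation threshold $2F+1$, which fewer followers may meet.

## VI. Conclusions

We have quantified how far the activation test of BP-MSR can be trusted. For a constant reference, the worst-case number of bad steps is polylogarithmic in $1/\varepsilon$, with an exponent fixed by the number of inactive followers and the spare trimming capacity. For $a=F$ and unrestricted graphs, we also obtained the leading constant of this count, the exact cumulative loss from one-sided initial states, and the exact tracking gain. We have not determined the exact constants for $a<F$, or the leading constant of the count for $g<p-1$.
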